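\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Independence of Branch Points in Random Matrix Level Dynamics:\\
High Harmonics and Landau--Zener Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One level of the Gaussian family $A\cos\varphi+B\sin\varphi$ of GOE, GUE or GSE type ($\beta=1,2,4$) is followed for up to one period, as the matrix size $N$ tends to infinity. The level lies in the bulk, away from the band centre. We prove that those of its avoided crossings which are narrower than the mean spacing by a power of $N$, and the complex branch points attached to them, converge to a Poisson process. Two consequences are derived. First, Fourier coefficients of order $n\ge N^{1/2+c}$, for any fixed $c>0$, are Gaussian up to the sharp threshold $n\asymp N^{(\beta+1)/(2\beta)}$. At the threshold they follow an explicit shot noise law, and beyond it they are governed by one branch point, whose distance from the real axis has a Weibull law. Second, when the phase is swept at a polynomially small speed, the ensemble averaged level populations given by the Schr\"odinger equation converge to those of a random walk with Wilkinson's Landau--Zener rate. This is proved for all but a vanishing fraction of speeds, and for times at which the mean number of jumps is finite.
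\end{abstract}

\section{Introduction}

The subject of this paper is the motion of a single eigenvalue of
\begin{equation}\label{ell}
A\cos\varphi+B\sin\varphi
\end{equation}
as the phase runs through a period. Here $A,B$ are independent $N\times N$ matrices from the Gaussian orthogonal, unitary or symplectic ensemble, labelled by $\beta=1,2,4$. This is a standard model of a chaotic quantum system controlled by an external parameter \cite{Haake}. With energies measured in mean spacings, a bulk level has root mean square velocity $L\asymp\sqrt N$ and goes through about $L$ avoided crossings per period. Each narrow crossing comes with two complex conjugate branch points of the level, close to the real axis.

Two theories rest on the hypothesis that these encounters are independent. Guarneri, \.Zyczkowski, Zakrzewski, Molinari and Casati \cite{G} wrote the Fourier coefficient $a_n$ of a level as a sum over branch points. Treating the terms as uncorrelated, they found that $n^2\E|a_n|^2$ decays like $n^{-2-\beta}$. Their numerical data showed Gaussian coefficients for $n\lesssim L$ and non-Gaussian ones at large $n$. The change did not scale with $n/L$, and its location was left undetermined. Earlier, Wilkinson \cite{W} had considered a parameter moving at a small speed $\kappa$. Assuming that narrow crossings arrive independently and act incoherently, he predicted a random walk among the levels, with a jump rate proportional to $\kappa^{1+\beta/2}$. For the GOE this gives a non-ohmic law of dissipation.

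The hypothesis is not evident. The matrix and its derivative at one phase fix the whole trajectory, and the equations of level motion are integrable \cite{Haake}, so no new randomness enters between crossings. The spectra at two phases are related by Dyson's Brownian motion, but this description fails for three phases or more.

What is known is of a different kind. The mean frequency of narrow crossings was computed in \cite{W,W2}. Poisson laws have been proved for the smallest gaps of one fixed matrix \cite{BB,Bo}. The macroscopic distribution of all branch points of a pencil is studied in \cite{Sh}. For the GUE, the two-phase correlation of a single level was obtained in \cite{SS}, and fast driving has been treated perturbatively \cite{IS}. Gaps of ordinary size at separated parameter values are asymptotically independent, by the relaxation of Dyson's Brownian motion \cite{LY,Bo,CES}. These last results, which are the closest to ours, control smooth observables with additive errors. The hypothesis concerns arbitrarily many rare events along a continuous trajectory, and to our knowledge it has not been proved.

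Here we prove it, for a bulk level away from the band centre and for crossings whose width is polynomially small in $N$. Section II contains the estimates on which the argument is based. In Section III we show that such crossings converge to a Poisson process with an explicit intensity. The half-width of the strip of analyticity of the level is then of order $L^{-1-1/\beta}$, with a Weibull law (Theorem~\ref{T1}). The idea is that a narrow gap can be opened by a perturbation of two levels, which is almost invisible at distant phases because the eigenvectors there are almost orthogonal to it.

Section IV determines the law of $a_n$ for $n\ge N^{1/2+c_0}$, with any fixed $c_0>0$ (Theorem~\ref{T2}). The Gaussian law holds far into the algebraic tail of the Fourier spectrum. It ends at
\[
n\asymp N\ \ \text{(GOE)},\qquad n\asymp N^{3/4}\ \ \text{(GUE)},\qquad n\asymp N^{5/8}\ \ \text{(GSE)},
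\]
where it gives way to a Poisson shot noise. The scaling variable of the transition is therefore $n/L^{1+1/\beta}$.

In Section V we derive Wilkinson's random walk, including its rate, from the Schr\"odinger equation (Theorem~\ref{T3}). The speed is polynomially small, the sweep covers at most one period, and the mean number of jumps is finite. The result concerns ensemble averaged populations and holds for all but a vanishing fraction of speeds. For the GOE at sufficiently small speeds there is no exceptional set. Explicit two-level integrals are collected in the Appendix.

\section{Gaussian Elliptic Ensembles}

\subsection{Units and notation}

Let $\mathcal H$ be the space of real symmetric, complex Hermitian or quaternion self-dual matrices, with scalar product $\langle X,Y\rangle=\tr XY$ and norm $|X|$. The operator norm is $\|X\|$. For $\beta=4$ we use the complex form of size $2N$, count a Kramers pair as one level, and let $\tr$ be half the complex trace. The matrices $A,B$ are independent standard Gaussian vectors of $\mathcal H$.

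Throughout the paper we fix ranks $N_0$ with
\[
N_0/N\to\alpha\in(0,1),\qquad \alpha\ne1/2 .
\]
Let $L\asymp\sqrt N$ be the semicircle density of levels of $A$ at its $N_0$-th quantile. We put $t=L\varphi$ and
\[
H(t)=L\big(A\cos(t/L)+B\sin(t/L)\big).
\]
The ``time'' $t$ lives on a circle of length $2\pi L$, with distance $|s-t|$. The levels $e_j(t)$ are numbered increasingly, so that $e_0$ has rank $N_0$, and $P_j(t)$ are their projectors. The band centre is excluded because $H(t+\pi L)=-H(t)$ repeats the crossings of the central levels. The process is stationary, $H'(t)$ is standard Gaussian and independent of $H(t)$, and
\begin{equation}\label{flow}
H(s)=H(t)\cos\frac{s-t}L+\tau H'(t),\qquad \tau=L\sin\frac{s-t}L .
\end{equation}

We quote two results about a single Gaussian matrix.
\begin{itemize}
\item[(R)] \emph{Rigidity} \cite{BEY}. For all $\epsilon',D>0$, with probability $1-O(N^{-D})$, the eigenvalue of rank $k$ of $H(0)$ lies within $N^{\epsilon'}(N/\min(k,N+1-k))^{1/3}$ of the $k$-th semicircle quantile, for every $k$.
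\item[(G)] \emph{Single gap law} \cite[Theorem 2.3]{EY}, \cite{Mehta}. For fixed $j$, the gap $g_j=e_{j+1}-e_j$ converges in law to the Gaudin--Mehta distribution. This has mean one and a continuous density, equivalent to $s_\beta x^\beta$ as $x\to0$, with $s_1=\pi^2/6$, $s_2=\pi^2/3$, $s_4=16\pi^4/135$.
\end{itemize}

A pair of levels is described by its midpoint $m_j=(e_j+e_{j+1})/2$ and by
\[
\Pi_j=P_j+P_{j+1},\qquad Z_j=\Pi_j(H-m_j),\qquad \rho_j=|Z_j|=g_j/\sqrt2,\qquad \hat Z_j=Z_j/\rho_j .
\]
The traceless elements of $\mathcal H$ supported on the range of $\Pi_j$ form a space of dimension $\beta+1$. Let $Y_j$ be the projection of $H'$ on this space. Given $H$, it is a standard Gaussian vector there.

Gap indices satisfy $|j|\le J$ unless stated otherwise, where $J\ge1$ is fixed. Move $e_j$ and $e_{j+1}$ to their midpoint, and let $d_{jk}$, for $k\ne j$ and $|k|\le J+1$, be the other gaps of the resulting configuration. Put $d_j=\min_kd_{jk}$.

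The widths of interest are of order $\delta$, where $N^{-1}\le\delta\le N^{-c_0}$ for a fixed $c_0>0$. We use the auxiliary scales
\[
\eta=N^\epsilon\delta,\qquad r=N^{-100\epsilon},\qquad \ell=\eta r^{-3/2}.
\]
In factors $N^{C\epsilon}$ the constant $C$ is absolute, and $\epsilon>0$ is chosen so small that $\delta^{1/10}N^{C\epsilon}\to0$ for each of them. Nearly triple collisions are cut off by $\zeta_j=\prod_k\chi_0(d_{jk}/r)$, where $\chi_0$ increases smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Finally, $X\prec Y$ and $X=O_\prec(Y)$ mean $|X|\le N^{o(1)}Y$, with a deterministic factor.

\subsection{Overlaps and gap correlations}

\begin{lemma}\label{Lover}
There is an event $\Omega$, with $\Prob(\Omega^c)=O(N^{-D})$ for every $D$, on which the following holds for all real $s,t$. The bounds in {\rm(R)} hold for $H(t)$ with $N^{o(1)}$ in place of $N^{\epsilon'}$, all blocks satisfy $\|P_j(t)H'(t)P_k(t)\|\prec1$, and
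\begin{equation}\label{over}
\|P_j(t)P_k(s)\|\prec(1+|s-t|)^{-1}\qquad(|j|,|k|\le\sqrt N).
\end{equation}
\end{lemma}

\begin{proof}
First fix $s,t$. The bound on $H'$ is a Gaussian tail estimate. For \eqref{over} we adapt the delocalization argument of \cite{ESY}. Write \eqref{flow} in the eigenbasis of $H(t)$ and delete row and column $j$. Let $\mu_l$ be the eigenvalues of the minor, and $\tau\xi_l$ the components of the deleted column in its eigenbasis. The $\xi_l$ are independent Gaussians, and the $\mu_l$ interlace the levels of $H(s)$. With $x=\|P_j(t)P_k(s)\|$ and $e=e_k(s)$, the eigenvalue equation gives
\[
\frac1{x^2}=1+\tau^2\sum_l\frac{|\xi_l|^2}{(e-\mu_l)^2},\qquad
e-e_j(t)\cos\frac{s-t}L=\tau e_j'(t)+\tau^2\sum_l\frac{|\xi_l|^2}{e-\mu_l}.
\]
Outside an event of probability $O(N^{-D})$, the $(\log N)^2$ values $\mu_l$ that follow $e$ are at distance $\prec1$ from it and carry $\sum|\xi_l|^2\ge1$. Hence $x\prec1/|\tau|$, which proves \eqref{over} for $|s-t|\le\pi L/2$.

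In the second sum, there are $\prec1$ terms with $|e-\mu_l|\le1$. By the first identity each contributes at most $|\tau\xi_l|/x$. The other terms contribute $\prec\tau^2\prec|\tau|/x$ in total. If $|s-t|>\pi L/2$, the cosine is negative, and the left side has size $\asymp N$ because $\alpha\ne1/2$. Thus $x\prec L/N\asymp1/L$.

To obtain all $s,t$, use a grid of mesh $N^{-3D}$ with $D$ large. The joint density of the levels gives the crude bound $\Prob(\min g_j\le x)\le N^Cx^2$, the minimum being over all gaps. So all gaps at all grid points exceed $N^{-2D}$, except with probability $N^{C-D}$. The projectors then vary by at most $N^{C-D}$ within a cell. A diagonal argument in $D$ and $\epsilon'$ gives $\Omega$.
\end{proof}

From now on, estimates for a realization are understood on $\Omega$. The variables whose expectations we take have polynomially bounded second moments, or are set to zero off $\Omega$. The contribution of $\Omega^c$ is therefore negligible.

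The next estimate belongs with the relaxation results of \cite{LY,Bo}. In the present setting it has a short proof, valid for all three ensembles.

\begin{lemma}\label{Lcov}
If $F$ is a function of the gaps $g_j$, $|j|\le J+1$, with Lipschitz constant $\Lambda$, then
\[
\big|\operatorname{Cov}\big(F(H(s)),F(H(t))\big)\big|\prec\Lambda^2(1+|s-t|)^{-1}.
\]
\end{lemma}

\begin{proof}
The covariance vanishes at $|s-t|=\pi L/2$. By Gaussian integration by parts, its derivative in $s$ is $-\tau\,\E\langle\nabla F(H(s)),\nabla F(H(t))\rangle$. This scalar product is a finite sum of terms
\[
X=\frac{\partial F}{\partial g_j}(H(t))\,\big\langle\nabla F(H(s)),P_{j+1}(t)-P_j(t)\big\rangle\prec\Lambda^2(1+|s-t|)^{-2}.
\]
Exchange the two projectors in $H(t)$, keeping $H(s)$ fixed. This involution, $H(t)\mapsto H(t)-2Z_j(t)$, preserves Lebesgue measure and the spectrum, and it reverses the sign of $X$. It multiplies the joint density of $(H(s),H(t))$ by $e^y$, where
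\[
y=-2\tau^{-2}\cos\frac{s-t}L\,\langle Z_j(t),H(s)\rangle\prec(1+|\tau|)\tau^{-2}
\]
by \eqref{flow}. Pairing each point with its image gives $|\E X|\le\E[|X|\min(1,|y|)]$. The derivative of the covariance is thus $\prec\Lambda^2(1+|s-t|)^{-2}$. Integration finishes the proof.
\end{proof}

\subsection{Small gaps}

\begin{lemma}\label{Lgap}
The density of $\rho_j$ is $\rho^\beta f_N(\rho)$, where $f_N\le C$ and $f_N(\rho_N)\to2^{(\beta+1)/2}s_\beta$ whenever $\rho_N\to0$. Moreover $\E g_j\to1$, and
\begin{align}
\Prob(\rho_j\le x,\ d_j\le y)&\le Cx^{\beta+1}y,\label{triple}\\
\Prob\big(\Omega,\ \rho_k(s)\le x,\ d_k(s)\ge r\ \big|\ H(t)\big)&\prec\Big(\frac x{\min(r,|\tau|)}\Big)^{\beta+1}.\label{two}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbf y$ consist of $m_j$ and the levels other than $e_j,e_{j+1}$. The joint density of $(\rho_j,\mathbf y)$ is $\rho^\beta\Psi(\rho,\mathbf y)$, where, on the region allowed by the ordering,
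\begin{equation}\label{Psi}
\Psi(\rho,\mathbf y)=\Psi(0,\mathbf y)\,e^{-\rho^2/2L^2}\prod_{l\ne j,j+1}\Big(1-\frac{\rho^2}{2(m_j-e_l)^2}\Big)^\beta .
\end{equation}
Extended evenly in $\rho$, the function $\Psi$ is log-concave in all its variables. By Pr\'ekopa's theorem \cite{Pr}, its marginal $f_N$ is even and log-concave, hence nonincreasing on $\rho\ge0$. So (G) implies pointwise convergence of $f_N$ for $\rho>0$. The inequalities $f_N(\rho)\le f_N(0)\le f_N(\rho)^2/f_N(2\rho)$ give the behaviour at zero. Tight log-concave laws are uniformly integrable, so $\E g_j\to1$.

The function $S(y)=\int\Psi(0,\mathbf y)\one(d_{jk}>y)\,d\mathbf y$ is log-concave too, and $S(0)\le C$. For a small fixed $a>0$ we have $S(a)\ge\Prob(\rho_j\le1)-\Prob(g_k\le a)\ge c>0$. Hence $S(y)\ge S(0)(S(a)/S(0))^{y/a}$ for $y\le a$, and $S(0)-S(y)\le Cy$. Since $\Psi(\rho,\mathbf y)\le\Psi(0,\mathbf y)$, this proves \eqref{triple}.

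Given $H(t)$, the eigenvalue density of $H(s)$ has the same form, with $\tau$ in place of $L$ and an additional factor
\[
\int\exp\Big(\tau^{-2}\cos\frac{s-t}L\,\big\langle U\operatorname{diag}(e_l(s))U^*,H(t)\big\rangle\Big)\,dU ,
\]
where $dU$ is Haar measure. This factor is convex and symmetric in the levels, so it increases with $\rho_k$ at fixed $\mathbf y$. The event in \eqref{two} forces $\mathbf y$ to satisfy $\sum_{l\ne k,k+1}(m_k-e_l)^{-2}\prec r^{-2}$. For such $\mathbf y$, the product of the $\rho$-dependent factors in \eqref{Psi} lies in $[1/2,1]$ for $\rho\le\rho_*=N^{-o(1)}\min(r,|\tau|)$. The conditional probability of $\rho_k\le x$ is therefore at most $2(x/\rho_*)^{\beta+1}$.
\end{proof}

For fixed $j$ and $t$, let $\partial$ denote the derivative in $\rho=\rho_j(t)$, with $\mathbf y$, the projectors of $H(t)$ and $H'(t)$ held fixed. It moves $H(t)$ in the direction $\hat Z_j(t)$ and leaves $Y_j(t)$ and $\zeta_j(t)$ unchanged. Suppose that $u$ and $G$ are bounded and locally Lipschitz in $\rho$, and that $u$ vanishes unless $\rho\le r^2$ and $d_j\ge r$. Integration by parts and \eqref{Psi} give
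\begin{equation}\label{ibp}
\E\big[G\rho^{-\beta}\partial(\rho^\beta u)\big]=-\E[u\,\partial G]-\E[uG\,\partial\log\Psi],
\qquad \partial\log\Psi\prec\rho/r^2,
\end{equation}
the last bound holding on the support of $u$.

\subsection{Avoided crossings}

Let $t_0$ be real. Let $z$ be within distance $1$ of a level $e_j(t_0)$, $|j|\le J+1$, and at distance at least $d\in(0,1]$ from the spectrum. By rigidity, $\sum_l|e_l(t_0)-z|^{-1}\prec1/d$. For complex $t$ with $|t-t_0|\le1$, the entries of $H(t)-H(t_0)$ in the eigenbasis of $H(t_0)$ are $\prec|t-t_0|$, by \eqref{flow}. Consequently
\[
\big\|\,|H(t_0)-z|^{-1/2}\big(H(t)-H(t_0)\big)|H(t_0)-z|^{-1/2}\big\|\prec|t-t_0|/d .
\]
The Neumann series gives $\|(H(t)-z)^{-1}\|\le2/d$ for $|t-t_0|\le dN^{-o(1)}$. We use this in contour integrals around one level or two.

\begin{lemma}\label{Lan}
{\rm(a)} Let $g=\min(1,g_{j-1}(t_0),g_j(t_0))$. Then $e_j$, $P_j$ and the reduced resolvent $Q_j=(H-e_j)^{-1}(1-P_j)$ are analytic for $|t-t_0|\le gN^{-o(1)}$. There $|e_j(t)-e_j(t_0)|\le g$, $\|P_j\|\le C$ and $\|Q_j\|\le C/g$.

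{\rm(b)} If $\rho_j(t_0)\le\eta$ and $d_j(t_0)\ge r$, then $m_j,\Pi_j,Z_j,Y_j$ are analytic for $|t-t_0|\le10\ell$. There $\Pi_j'\prec1/r$ and
\begin{gather}
Z_j(t)=Z_j(t_0)+(t-t_0)Y_j(t_0)+O_\prec(\ell^2/r),\qquad Y_j(t)=Y_j(t_0)+O_\prec(\ell/r),\label{line}\\
\tfrac12(\tr Z_j^2)''(t)=|Y_j(t_0)|^2+O_\prec(\ell/r).\label{convex}
\end{gather}
\end{lemma}

\begin{proof}
For (a) use circles of radii $g/4$ and $g/2$ around $e_j(t_0)$. For (b) use a circle of radius $r/2$ around $m_j(t_0)$. It shows that $\Pi_j=O(1)$ and $Z_j=O(r)$ are analytic in a disc of radius $rN^{-o(1)}$. Cauchy's estimates give $Z_j'\prec1$ and $\Pi_j',Z_j''\prec1/r$. Since $\Pi_j\Pi_j'\Pi_j=0$, we have $Z_j'=Y_j+\Pi_j'Z_j+Z_j\Pi_j'$. Taylor's formula gives the rest.
\end{proof}

A \emph{crossing} $a$ of gap $j$ is a local minimum $t_a$ of $\rho_j$. At such a point $\langle Z_j,Y_j\rangle=0$. Its scaled width and its speed are
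\[
w_a=\rho_j(t_a)/\delta,\qquad v_a=|Y_j(t_a)| .
\]
We call it \emph{regular} if $\Omega$ holds and $\rho_j\le\eta$, $d_j\ge4r$, $|Y_j|\ge r$ at $t_a$. Its \emph{window} is then $[t_a-\ell,t_a+\ell]$.

By Lemma~\ref{Lan}(b), $\rho_j^2$ is strictly convex for $|t-t_a|\le10\ell$. The other gaps exceed $3r$ there, since level velocities are $\prec1$. Thus the windows are disjoint. In a window $\zeta_j=1$, the inequality $\rho_j\le\eta$ requires $|t-t_a|\le2\eta/r$, and $\rho_j\ge r\ell/2$ at both ends. Conversely, every time with $\rho_j\le\eta$, $d_j\ge5r$ and $|Y_j|\ge2r$ lies in a window. A time with $\rho_j\le\eta$ that lies in no window will be called \emph{exceptional}.

\begin{lemma}\label{Lcount}
A given arc of length $O(\delta^{-\beta})$ contains no exceptional time, with probability tending to one. For the regular crossings in any given arc of length $T\ge1$, and for $N^{-\epsilon}\le x\le N^\epsilon$ and $y>0$,
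\begin{equation}\label{count}
\E\,\#\{a:\ w_a\le x,\ y\le v_a\le2y\}\le CT\delta^\beta x^\beta y^{\beta+2}e^{-y^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
Around an exceptional time there is an interval of length $\eta N^{-o(1)}$ on which $\rho_j\le2\eta$ and either $d_j\le6r$ or $|Y_j|\le3r$. At a fixed time this has probability $O(\eta^{\beta+1}r)$, by Lemma~\ref{Lgap}. Markov's inequality bounds the probability of an exceptional time by $O_\prec(N^{\beta\epsilon}r)$.

A crossing counted in \eqref{count} keeps $\rho_j\le2x\delta$ and $y/2\le|Y_j|\le4y$ for a time at least $x\delta/(2y)$, by \eqref{line}. At a fixed time this has probability at most $C(x\delta)^{\beta+1}y^{\beta+1}e^{-y^2/8}$.
\end{proof}

\section{Statistics of Branch Points}

We observe the levels on an arc $[0,T)$, where
\begin{equation}\label{regime}
\delta\le N^{-c_0},\qquad T\le2\pi L,\qquad \delta^\beta T\to\theta\in(0,\infty).
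\end{equation}
To a crossing of gap $j$ we attach the point
\[
\mathbf a=(j,\ \delta^\beta t_a,\ w_a,\ v_a,\ \omega_a),\qquad \omega_a=t_a/\delta\bmod2\pi .
\]
We shall show that these points become Poissonian. Their intensity $\mathsf m$ will be the product of counting measure in $j$, Lebesgue measure on $[0,\theta]$, the uniform law of $\omega$, and
\begin{equation}\label{nu}
\nu(dw\,dv)=b_\beta\,w^{\beta-1}v^{\beta+1}e^{-v^2/2}\,dw\,dv,\qquad b_\beta=\frac{2s_\beta}{\sqrt\pi\,\Gamma(\beta/2)} .
\end{equation}
Up to units, $\nu$ is the mean density of narrow crossings known from \cite{W,W2}. As in the Chen--Stein method \cite{Chen}, the task is to show that the presence of one point does not bias the others.

\subsection{Sums over crossings as time integrals}

Let $f\ge0$ be a smooth function of $\mathbf a$, supported on $|j|\le J$ and on compact subsets of $(0,\theta)$ in scaled time and of $(0,\infty)$ in $w$ and $v$. Let $\chi_1$ be a smooth probability density on $[-1,1]$. Extrapolating $Z_j$ along a straight line, put $\sigma=\langle Z_j,Y_j\rangle/(\delta|Y_j|^2)$ and
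\begin{gather*}
f_j^*(t)=f\big(j,\ \delta^\beta t,\ |Z_j/\delta-\sigma Y_j|,\ |Y_j|,\ t/\delta-\sigma\big),\\
F_j[f](t)=\delta^{-1}\chi_1(\sigma)\,\zeta_j\,f_j^*(t),\qquad S=\sum_j\int_0^TF_j[f](t)\,dt .
\end{gather*}
We have $F_j[f]\le C\delta^{-1}\one(\rho_j\le C\delta,\ d_j\ge r)$, and so $\E F_j[f]\le C\delta^\beta$. By \eqref{line}, the window of a regular crossing contributes $f(\mathbf a)+O(\delta N^{C\epsilon})$ to $S$. There are $O(N^{\beta\epsilon})$ windows on average. Exceptional times contribute $O(r)$ in the mean, by \eqref{triple}. Together with the flux computation \eqref{flux} of the Appendix, this gives
\begin{equation}\label{mean}
\E\Big|S-\sum_{a\ \rm regular}f(\mathbf a)\Big|\to0,\qquad \E S\to\int f\,d\mathsf m .
\end{equation}

Put $R=\delta^{-3/4}$, and let $S_t$ be the part of $S$ that comes from times $s$ with $|s-t|>R$. Suppose that $F_j[f](t)\ne0$ and $d_j(t)\ge5r$. By \eqref{line}, the times $|s-t|\le\ell$ contribute $f_j^*(t)+o(1)$ to $S$. By \eqref{two}, the times $\ell<|s-t|\le R$ contribute, in conditional mean given $H(t)$, at most
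\[
O_\prec\big((\delta/\ell)^\beta+R\delta^\beta r^{-\beta-1}\big)=o(1).
\]
For $0\le\lambda\le1$ we therefore obtain
\begin{equation}\label{palm}
\E[Se^{-\lambda S}]=\sum_j\int_0^T\E\big[F_j[h](t)\,G_t\big]\,dt+o(1),\qquad h=fe^{-\lambda f},\quad G_t=e^{-\lambda S_t}.
\end{equation}

\subsection{Opening a gap}

We first bound the influence of one pair of levels on another at a different time. Let $V=\Pi_j(t)V\Pi_j(t)$ with $|V|=1$. Vary $H(s)$ and $H'(s)$ at the rates $c_1V$ and $c_2V$, and denote the derivative by a dot. If $\rho_k(s)\le r^2$ and $d_k(s)\ge r$, then at time $s$
\begin{equation}\label{infl}
|\Pi_k\dot Z_k\Pi_k|+|\Pi_k\dot Y_k\Pi_k|+|\dot\zeta_k|\prec\frac{|c_1|+|c_2|}{r\,(1+|s-t|)^{3/2}} .
\end{equation}
Indeed, first order perturbation theory expresses all terms but one through blocks $P_lVP_{l'}$ with $|l|,|l'|\le J+2$. These are $\prec(1+|s-t|)^{-2}$ by \eqref{over}. The remaining term occurs in $\dot Y_k$, together with its adjoint:
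\[
\Pi_k\dot\Pi_kH'\Pi_k=c_1\sum_{l'=k,k+1}\ \sum_{l\ne k,k+1}\frac{P_{l'}VP_lH'\Pi_k}{e_{l'}-e_l}.
\]
The indices $|l|\le\sqrt N$ give $\prec|c_1|r^{-1}(1+|s-t|)^{-2}$. The others give $\prec|c_1|(1+|s-t|)^{-1}N^{-1/4}$, by the Cauchy--Schwarz inequality and $\sum_l\|\Pi_j(t)P_l(s)\|^2\le C$. Since $|s-t|\le C\sqrt N$, this proves \eqref{infl}. The observables $F_k$ depend on $Z_k,Y_k$ only through scalar products, so \eqref{infl} controls their derivatives.

Now fix $j,t$ and write $F=F_j[h](t)$. Integrating over $\rho=\rho_j(t)$ at fixed $\hat Z_j,Y_j,\zeta_j$, define $\bar F(t)$ by
\[
\int_0^\infty F\rho^\beta d\rho=\delta^\beta\zeta_j\bar F(t).
\]
It is a smooth rotation invariant function of $(\hat Z_j,Y_j)$, bounded together with its gradient. We spread the mass of $F$ over much wider gaps:
\[
F^\circ(t)=\delta^\beta\bar F(t)W(t),\qquad W=\zeta_j\,r^{-2\beta-2}\chi_2(\rho_j/r^2),
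\]
where $\chi_2\ge0$ is smooth, supported in $[1/2,1]$, and $\int\chi_2(x)x^\beta dx=1$. Then $F-F^\circ=\rho^{-\beta}\partial(\rho^\beta u)$, with
\[
|u|\le C\min(1,\delta/\rho)^\beta\,\one(\rho\le r^2,\ d_j\ge r).
\]
This bound depends on $H(t)$ alone, and its mean is $O(\delta^\beta r^2)$. By \eqref{infl} with $|c_1|,|c_2|\le1$,
\[
|\partial G_t|\prec\delta^{-2}r^{-1}R^{-3/2}\sum_k\int_0^T\one\big(\rho_k(s)\le C\delta,\ d_k(s)\ge r\big)\,ds .
\]
By \eqref{two}, the integral has conditional mean $\prec\delta+T(\delta/r)^{\beta+1}\prec\delta r^{-5}$ given $H(t)$. Formula \eqref{ibp} now yields
\begin{equation}\label{spread}
\int_0^T\big|\E[(F-F^\circ)G_t]\big|\,dt\prec r^2(\delta^{1/8}r^{-6}+1),
\end{equation}
which tends to zero. The same holds with $1$ in place of $G_t$. Moreover $F^\circ\le\delta^\beta N^{C\epsilon}$ and $\E|G_t-e^{-\lambda S}|\le CR\delta^\beta$. We may therefore replace $F\,G_t$ in \eqref{palm} by $F^\circ e^{-\lambda S}$.

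\subsection{The Poisson limit}

The integral of $F^\circ$ is self-averaging. To see this, note that $\mu(t)=\E[\bar F(t)\mid H(t)]$ is deterministic and bounded. By Lemma~\ref{Lcov}, the variance of $\delta^\beta\int\mu W\,dt$ is at most $N^{C\epsilon}/T$.

The remainder $X=(\bar F-\mu)W$ has mean zero with respect to the Gaussian vector $Y_j(t)$, when $H(t)$ and the rest of $H'(t)$ are fixed. A variation of $Y_j(t)$ is covered by \eqref{infl}, with $c_1=\tau$ and $|c_2|\le1$. The Gaussian Poincar\'e inequality in these $\beta+1$ variables gives
\[
|\E X(t)X(s)|\le N^{C\epsilon}\big(\E|\nabla_{Y_j(t)}X(s)|^2\big)^{1/2}\le N^{C\epsilon}(1+|s-t|)^{-1/2}.
\]
So the variance of $\delta^\beta\int X\,dt$ also tends to zero.

By \eqref{mean} and \eqref{spread}, the mean of $\sum_j\int F^\circ dt$ tends to $\int h\,d\mathsf m$. Equation \eqref{palm} becomes
\[
-\frac d{d\lambda}\E e^{-\lambda S}=\Big(\int fe^{-\lambda f}d\mathsf m\Big)\E e^{-\lambda S}+o(1),
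\]
with an error that is bounded uniformly in $\lambda\in[0,1]$. Hence $\E e^{-S}\to\exp(-\int(1-e^{-f})\,d\mathsf m)$, which is the Poisson Laplace functional. By Lemma~\ref{Lcount}, all crossings of bounded scaled width are regular with probability tending to one. The bound \eqref{count} removes the restrictions on the support of $f$ at small $w$, at small and large $v$, and at the ends of the arc.

It remains to locate the branch points. In the disc $|t-t_a|\le\ell$ around a regular crossing, the two levels are $m_j\pm(\frac12\tr Z_j^2)^{1/2}$, and
\[
\tr Z_j^2=\delta^2w_a^2+v_a^2(t-t_a)^2+O_\prec(\ell^3/r).
\]
By Rouch\'e's theorem there are exactly two zeros in the disc. Almost surely they are not real, since degeneracies have codimension at least two. They are therefore a conjugate pair $z_a,\bar z_a$ of square root branch points, and
\begin{equation}\label{bp}
z_a=t_a+i\delta\,\frac{w_a}{v_a}+o(\delta),\qquad
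\tr Z_j^2=v_a^2(t-z_a)(t-\bar z_a)\big(1+O(\delta N^{C\epsilon})\big).
\end{equation}
The second formula follows from \eqref{convex}, because the quotient by $(t-z_a)(t-\bar z_a)$ is a second divided difference. Near real points at which $\rho_{-1},\rho_0>\eta$, the level $e_0$ is analytic up to a distance $\eta N^{-o(1)}\gg\delta$, by Lemma~\ref{Lan}(a). The singularity of $e_0$ closest to the real axis thus comes from the smallest ratio $w_a/v_a$ in the gaps $j=-1,0$. Its law follows from \eqref{count} and \eqref{const}, on taking $\delta=L^{-1/\beta}$ and $T=2\pi L$. We have proved the following.

\begin{theorem}\label{T1}
Let $\beta\in\{1,2,4\}$ and $N_0/N\to\alpha\in(0,1)\setminus\{1/2\}$. Under \eqref{regime}, the points $\mathbf a$ of the crossings in $[0,T)$ converge in law to the Poisson process of intensity $\mathsf m$. The convergence holds for sums of bounded continuous functions that vanish when $|j|$ or $w$ is large. With probability tending to one, each crossing with bounded $j$ and $w_a$ carries a pair of branch points given by \eqref{bp}.

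If $\Gamma_N$ is the half-width of the strip of analyticity of $e_0$ in the variable $\varphi$, then for $x>0$
\[
\Prob\big(L^{1+1/\beta}\,\Gamma_N>x\big)\to\exp\big(-2^{\beta+2}\pi(\beta-1)!\,b_\beta\,x^\beta\big).
\]
\end{theorem}

\section{Statistics of High Harmonics}

Write $e_0=\sum_na_ne^{in\varphi}$ and let $n\ge N^{1/2+c_0}$. We put
\begin{equation}\label{scaled}
\delta_n=\frac Ln,\qquad M_n=2\pi L\delta_n^\beta,\qquad
\tilde a_n=\frac{2\pi n^2}La_n=\frac1{\delta_n^2}\int_0^{2\pi L}e_0(t)e^{-it/\delta_n}dt .
\end{equation}
The harmonic $n$ resolves branch points within a distance $\delta_n$ of the real axis. Their mean number is of order $M_n$.

\subsection{Few branch points}

If $M_n\to M\in(0,\infty)$, apply Section III on the whole circle with $\delta=\delta_n$. If $M_n\to0$, apply it with $\delta=L^{-1/\beta}$. Following \cite{G}, we lower the path of integration in \eqref{scaled} to a depth $y_0=\delta N^{\epsilon/2}$, going around vertical cuts that start at the points $\bar z_a$. This is allowed when there is no exceptional time.

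Write $z_a=x_a+i\gamma_a$. By \eqref{bp}, the jump of $e_0$ at $x_a-iy$ is $\pm i\sqrt2\,v_a(y^2-\gamma_a^2)^{1/2}(1+o(1))$, uniformly. In terms of the modified Bessel function $K_1$,
\[
\int_\gamma^\infty(y^2-\gamma^2)^{1/2}e^{-y/\delta_n}dy=\delta_n\gamma K_1(\gamma/\delta_n).
\]
Hence, with probability tending to one,
\begin{equation}\label{shot}
\tilde a_n=\sqrt2\sum_a\pm v_a\frac{\gamma_a}{\delta_n}K_1\Big(\frac{\gamma_a}{\delta_n}\Big)e^{-ix_a/\delta_n}(1+o(1))+O\big(N^C\delta_n^{-2}e^{-y_0/2\delta_n}\big).
\end{equation}
The sum runs over the regular crossings of the gaps $-1$ and $0$, and the sign depends only on the gap. Recall that $xK_1(x)\asymp(1+x)^{1/2}e^{-x}$.

If $M_n\to M$, the terms with large $w_a$ are uniformly negligible by \eqref{count}. Theorem~\ref{T1} then shows that $\tilde a_n$ converges to the corresponding sum over a Poisson process. The signs are absorbed in the uniform phases.

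If $M_n\to0$, then $\delta/\delta_n\to\infty$. Let $\gamma_1$ be the smallest $\gamma_a$, so that $\gamma_1/\delta_n=n\Gamma_N$. The ratio of term $a$ to the first term is at most $C(v_a/v_1)e^{-(\gamma_a-\gamma_1)/2\delta_n}$. The two smallest values of $\gamma_a/\delta$ have distinct limits, and $\sum_av_ae^{-\gamma_a/\delta}$ is tight by \eqref{count}. So $\tilde a_n$ equals the first term times $1+o(1)$, in probability.

\subsection{Many branch points}

Let $M_n\to\infty$ and $\delta=\delta_n$. Exceptional times can no longer be excluded, and the errors made at single crossings cannot be added in absolute value. We use Stein's method \cite{Stein}, which reduces the central limit theorem to a law of large numbers.

For any real square integrable function $F$ on $\mathcal H$, Mehler's formula gives $\E F(H(0))F(H(t))=\sum_kq_k\cos^k(t/L)$, with $q_k\ge0$ and $\sum q_k=\E F^2$. The function $\cos^k\varphi$ has total variation at most $4$, so its $n$-th Fourier coefficient is $O(1/n)$, uniformly in $k$. Therefore
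\begin{equation}\label{L2}
\E\Big|\frac1{\delta^2\sqrt{M_n}}\int_0^{2\pi L}F(H(t))e^{-it/\delta}dt\Big|^2\le C\delta^{-\beta-3}\,\E F^2 .
\end{equation}

\emph{Removing the smooth part.} Let $\chi(x)=\int_x^\infty\chi_1$, where the density $\chi_1$ is now chosen even and decreasing on $[0,1]$. Then $|\chi'|\ge\min(\chi,1-\chi)$. Define a smoothed level $E_\eta(t)$ by
\[
\tr\chi\big((H(t)-E_\eta)/\eta\big)=N_0-\tfrac12 .
\]
The right side is a half-integer, so at a solution the sum of $|\chi'|$ over the levels is at least $1/2$. The solution is thus unique and smooth, and $|E_\eta-e_0|\le\eta$.

The derivatives of order $k\ge1$ of this trace, in $t$ and in the energy, are $\prec\eta^{-k}$. Indeed, the Helffer--Sj\"ostrand formula for $\chi'$ expresses them through traces of products of at most $k$ resolvents and of derivatives of $H$. The latter have entries $\prec1$ in the eigenbasis, and each resolvent costs $\sum_l|e_l-z|^{-1}\prec1/|\operatorname{Im}z|$. Implicit differentiation gives $E_\eta^{(k)}\prec\eta^{1-k}$. As $\delta/\eta=N^{-\epsilon}$, the $n$-th Fourier coefficient of $E_\eta$ is $O(N^{-D})$ for every $D$. The same is true of
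\[
\bar E=\frac{2^{\beta+2}E_{\eta/2}-E_\eta}{2^{\beta+2}-1}.
\]

If both adjacent gaps exceed $\eta$, then $\bar E=e_0$. If gap $j\in\{-1,0\}$ is smaller and $d_j\ge2r$, only two levels enter the defining equation, and $\bar E-m_j$ is a smooth even function of $\rho_j$. Consequently
\[
e_0-\bar E=\mathcal F_{-1}-\mathcal F_0+\mathcal R,\qquad
\mathcal F_j=\zeta_j\,q(\rho_j),\qquad q(\rho)=\rho/\sqrt2-\eta\,q_0(\rho/\eta),
\]
where $q_0$ is a fixed smooth even function and $q(\rho)=0$ for $\rho\ge\eta$. The combination of two scales in $\bar E$ was chosen so that $\int_0^\infty q\rho^\beta d\rho=0$. By \eqref{triple}, $\E\mathcal R^2\le C\eta^{\beta+3}r$, and so $\mathcal R$ is negligible by \eqref{L2}.

\emph{The Stein identity.} By stationarity the law of $a_n$ is invariant under rotations. It is therefore enough to treat
\[
S=\frac1{\delta^2\sqrt{M_n}}\int_0^{2\pi L}\cos(t/\delta)\,(\mathcal F_{-1}-\mathcal F_0)\,dt .
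\]
Put
\[
u(\rho)=\rho^{-\beta}\int_0^\rho q(x)x^\beta dx=\frac{\rho^2}{\sqrt2(\beta+2)}-\eta^2q_1(\rho/\eta).
\]
Here $q_1$ is smooth and odd, and $u(\rho)=0$ for $\rho\ge\eta$. We apply \eqref{ibp} to $\zeta_ju(\rho_j)$ at each time. The function $\zeta_ju\,\partial\log\Psi$ depends only on $H(t)$ and is $\prec\eta^3r^{-2}\one(\rho_j\le\eta)$, so it is negligible by \eqref{L2}. For every bounded $\Phi\in C^1$ with bounded derivative we find
\begin{gather}
\E[S\Phi(S)]=\E[\Theta\,\Phi'(S)]+o(1),\label{stein}\\
\Theta=-\sum_{j,k=-1}^0\frac{(-1)^{j+k}}{\delta^4M_n}\iint\cos\frac t\delta\cos\frac s\delta\cos\frac{s-t}L\,
\big\langle(\zeta_ju(\rho_j)\hat Z_j)(t),\nabla\mathcal F_k(H(s))\big\rangle\,ds\,dt .\notag
\end{gather}

\emph{The limit of $\Theta$.} By \eqref{over}, the integrand is $\prec\eta^2(1+|s-t|)^{-2}$. It vanishes unless $\rho\le\eta$ and $d\ge r$ hold at both times. By \eqref{two}, the region $|s-t|>\ell$ contributes in $L^1$ at most
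\[
O_\prec\Big(N^{(\beta+3)\epsilon}\delta^{-1}\big[\eta(\eta/\ell)^\beta+(\eta/r)^{\beta+1}+\eta L^{-2}\big]\Big)=o(1).
\]
The last term in the bracket accounts for $|s-t|$ near $\pi L$, where $\tau$ is small.

In the region $|s-t|\le\ell$ we must have $k=j$. Consider first the exceptional $t$. Those with $|Y_j|\le2r$ have probability $O(\eta^{\beta+1}r^2)$, and $s$ ranges over a length $2\ell$. The others have $r\le d_j\le5r$, which has probability $O(\eta^{\beta+1}r)$. For them $s$ ranges over a length $C\eta/|Y_j|$, by \eqref{line}, and $\E|Y_j|^{-1}<\infty$. The total contribution in $L^1$ is $O_\prec(N^{(\beta+4)\epsilon}r^{1/2})=o(1)$.

What remains is a sum over regular crossings. In each of them we replace $Z_j$ by the line \eqref{line} and the last cosine by $1$. This changes the double integral by $O(\delta^5N^{C\epsilon})$, since the error in $\hat Z_j$ is $\prec\min(1,\ell^2/(r\rho_j))$. The double integral then factorizes, and is evaluated in \eqref{vartheta}. The result is
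\[
\Theta=\frac1{M_n}\sum_{a\ \rm regular}\vartheta(w_a,v_a,\omega_a)+o(1)\quad\text{in }L^1,
\]
where $\vartheta$ is continuous and $0\le\vartheta\le Cv^2e^{-w/v}$.

Cut the circle into equal arcs, whose length is a multiple of $2\pi\delta$ and is equivalent to $\theta\delta^{-\beta}$, and one shorter arc, which is negligible. The sums over the arcs have a common law. By Theorem~\ref{T1} and \eqref{count}, it converges to that of a Poisson sum. The means converge by \eqref{mean} and \eqref{count}, so these nonnegative sums are uniformly integrable. The Poisson sum has mean proportional to $\theta$ and variance $O(\theta)$. We use the triangle inequality over the arcs, and let $N\to\infty$ and then $\theta\to\infty$. With \eqref{varmean} this gives
\[
\Theta\to2\int w^2K_1(w/v)^2\,d\nu\qquad\text{in }L^1 .
\]
For a bounded continuous test function, Stein's equation has a bounded solution $\Phi$ with bounded derivative. Hence \eqref{stein} shows that $S$ is asymptotically Gaussian, with this variance. We collect the results of the Section.

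\begin{theorem}\label{T2}
Let $\beta\in\{1,2,4\}$, $N_0/N\to\alpha\in(0,1)\setminus\{1/2\}$, and $n\ge N^{1/2+c_0}$ for a fixed $c_0>0$. Put $\tilde a_n=2\pi n^2a_n/L$ and $M_n=2\pi L^{\beta+1}/n^\beta$.
\begin{itemize}
\item[\rm(a)] If $M_n\to\infty$, then $\tilde a_n/\sqrt{M_n}$ converges in law to a centred isotropic complex Gaussian with mean square modulus $4\int w^2K_1(w/v)^2d\nu$.
\item[\rm(b)] If $M_n\to M\in(0,\infty)$, then $\tilde a_n$ converges in law to the non-Gaussian variable
\[
\sqrt2\sum_aw_aK_1(w_a/v_a)e^{i\omega_a},
\]
where $(w_a,v_a,\omega_a)$ is a Poisson process of intensity $2M\,\nu(dw\,dv)\,d\omega/2\pi$.
\item[\rm(c)] If $M_n\to0$, then $n\Gamma_N\to\infty$ and $(n\Gamma_N)^{-1}\log|\tilde a_n|\to-1$ in probability.
\end{itemize}
\end{theorem}

The scale in (a) corresponds to $n^2|a_n|^2\asymp L(n/L)^{-2-\beta}$, which is the tail predicted in \cite{G}. In regime (c) a typical coefficient is much smaller than this.

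\section{Landau--Zener Diffusion}

Let the parameter $t$ advance at speed $\kappa$, so that $t/\kappa$ is the physical time. With $\hbar=1$ the Schr\"odinger equation is
\begin{equation}\label{schr}
i\kappa\psi'(t)=H(t)\psi(t),\qquad \psi(0)\in\operatorname{Ran}P_0(0),\quad\|\psi(0)\|=1 .
\end{equation}
We keep the assumptions \eqref{regime} and consider the speeds
\begin{equation}\label{speed}
\frac1\kappa=\frac1{\delta^2}+\xi\delta^\beta,\qquad0\le\xi\le\Xi .
\end{equation}
The constant $\Xi$ is fixed while $N\to\infty$, so these speeds agree up to a relative amount $O(\delta^{\beta+2})$. We write $\psi_\xi$ for the solution.

With probability tending to one, $[0,T]$ contains no exceptional time and at most $N^{5\epsilon}$ windows, and the gaps $|j|\le J$ exceed $r$ at $0$ and $T$. We work on this event and cut $[0,T]$ at the ends of the windows. At each cutting point these gaps are at least $r\ell/2$, so that $\kappa/g_j^2=O(r)$. On each piece we shall approximate the evolution with an error $\prec r$. The total error is then $o(1)$.

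\subsection{Adiabatic motion}

Consider a level $|j|<J$ on a piece $[t_1,t_2]$ where its adjacent gaps exceed $\eta$. We drop the index $j$ and use the superadiabatic expansion \cite{Nen}. Put $X_0=P$ and, for $k\ge1$,
\[
\Lambda_k=-iPX_{k-1}'P,\qquad X_k=Q\Big(iX_{k-1}'P+\sum_{l=1}^{k-1}X_{k-l}\Lambda_l\Big).
\]
Then $\Lambda_1=0$. Lemma~\ref{Lan}(a) and Cauchy's estimates give $X_k\prec g^{-2k}$ and $\Lambda_k\prec g^{1-2k}$. The sums $X=\sum_{k=0}^p\kappa^kX_k$ and $\Lambda=\sum_{k=2}^p\kappa^k\Lambda_k$ satisfy
\[
i\kappa X'P+X\Lambda-(H-e)X\prec(\kappa/\eta^2)^{p+1}.
\]
This is smaller than any prescribed power of $N$ if $p$ is large.

Let $\phi$ solve $\phi'=P'\phi-i\kappa^{-1}\Lambda\phi$, an equation that keeps $\phi$ in the range of $P$. Then $\exp(-i\kappa^{-1}\int_{t_1}^te)\,X\phi$ solves the Schr\"odinger equation up to $O(N^{-D})\|\phi\|$, with $D$ as large as we wish. Its norm is $(1+o(1))\|\phi\|$. By unitarity and Gronwall's inequality it stays within $O(N^{3-D})\|\phi(t_1)\|$ of an exact solution, and the propagator of $\phi$ is bounded by $2$ on the range of $P$. At the two ends $X=P+O_\prec(r)$.

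As $\xi$ varies, $\kappa^{-1}\Lambda$ changes by $\prec\delta^{\beta+2}\kappa\eta^{-3}$. Over a time $T$ this changes $\phi$ by $\prec\delta$. The exact propagator on $\operatorname{Ran}P(t_1)$ is therefore
\begin{equation}\label{adia}
\exp\Big(-i\xi\delta^\beta\int_{t_1}^{t_2}e\,dt\Big)\,\mathcal W+O_\prec(r),
\end{equation}
where $\mathcal W$ is an isometry onto $\operatorname{Ran}P(t_2)$ that does not depend on $\xi$.

\subsection{Passage through a crossing}

In the window of a crossing of gap $j$, the other levels obey \eqref{adia}. For the pair itself we match to the two-level model, as in \cite{Hag}. Let $\phi\in\operatorname{Ran}\Pi_j(t_a)$ be a normalized solution of
\[
i\kappa\phi'=\big(m_j(t)+Z_j(t_a)+(t-t_a)Y_j(t_a)\big)\phi .
\]
By Lemma~\ref{Lan}(b), $\Pi_j(t)\phi(t)$ solves the Schr\"odinger equation up to $O_\prec(\ell^2/r)$. It thus differs from an exact solution by $O_\prec(\ell^3/(\kappa r))=O(\delta N^{C\epsilon})$. At the ends of the window, the eigenprojectors of the model agree with $P_j,P_{j+1}$ to the same accuracy. Again to this accuracy, $\xi$ enters only through the scalar phase in \eqref{adia}, with either level in place of $e$.

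The matrices $Z_j(t_a)$ and $Y_j(t_a)$ are orthogonal, hence anticommute. In a suitable basis they are $\delta w_a\sigma_x/\sqrt2$ and $v_a\sigma_z/\sqrt2$, with two identical copies for $\beta=4$. By Zener's exact solution \cite{Zener}, the probability of changing level between $t=-\infty$ and $t=+\infty$ is, at $\xi=0$,
\begin{equation}\label{LZ}
p_a=p(w_a,v_a),\qquad p(w,v)=\exp\Big(-\frac{\pi w^2}{\sqrt2\,v}\Big).
\end{equation}
In the instantaneous eigenbasis of the model, the coupling is $\delta w_av_a/(2\rho^2)$ and the frequency is $\sqrt2\rho/\kappa$. One integration by parts shows that the times $|t-t_a|>\ell$ alter the moduli of the amplitudes by $O(\kappa\eta v_a/(v_a\ell)^3)=O(r)$.

Up to $O_\prec(r)$ and the scalar phase, the window therefore acts on the pair by a unitary map independent of $\xi$. Its diagonal blocks are $\sqrt{1-p_a}$ times isometries, and its off-diagonal blocks are $\sqrt{p_a}$ times isometries.

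\subsection{Loss of coherence}

We retain the transitions at crossings with $w_a\le w_0=J^{1/5}$. At the other crossings we replace the unitary map by a block diagonal one. This costs at most $2\sum_{w_a>w_0}\sqrt{p_a}$ in norm. By Theorem~\ref{T1} and \eqref{count}, this sum converges in law to a Poisson sum with mean $(2J+1)\theta\int_{w>w_0}\sqrt p\,d\nu$, which tends to zero as $J\to\infty$.

A \emph{path} $\mathsf j(t)$ starts at level $0$ and may change level at each retained crossing that it meets. In the limit $N\to\infty$, the highest level reached by any path is a Poisson variable of mean $O(w_0^\beta)=O(J^{4/5})$, and similarly for the lowest. Hence all paths stay in $|j|<J$, except with a probability that vanishes as $J\to\infty$. At a further arbitrarily small cost in probability, we restrict the number of retained crossings to be at most a constant. In the limit $N\to\infty$ none of these errors depends on $\Xi$. Apart from them,
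\[
\psi_\xi(T)=\sum_{\mathsf j}\exp\Big(-i\xi\delta^\beta\int_0^Te_{\mathsf j(t)}(t)\,dt\Big)\psi_{\mathsf j}+o(1).
\]
The vector $\psi_{\mathsf j}$ lies in the final level of the path and does not depend on $\xi$. Its squared norm is the product of the factors $p_a$ or $1-p_a$ met along the path.

The diagonal terms in $\E\|P_k(T)\psi_\xi(T)\|^2$ describe a walker that jumps across each adjacent retained crossing with probability $p_a$. By Theorem~\ref{T1} and Poisson thinning, its limit is the continuous time random walk with rate $\int_{w\le w_0}p\,d\nu$ to each neighbour, observed at time $\theta$.

For the interference terms, Lemmas~\ref{Lcov} and \ref{Lgap} give $\delta^\beta\int_0^t(g_j-1)\,ds\to0$ in probability. This is uniform in $t\le T$, because $g_j\ge0$. The relative phase of two paths is thus $\xi\mathcal A+o(1)$, where
\[
\mathcal A=\delta^\beta\int_0^T\big(\mathsf j(t)-\mathsf j'(t)\big)\,dt .
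\]
Given the order of the crossings, $\mathcal A$ is an affine function of their scaled times. It is not constant, since the first time at which the paths separate has coefficient $\pm1$. Let $\varrho_N$ be the mean counting measure of the values $\mathcal A$ over pairs of distinct paths, under the restrictions just made. By Theorem~\ref{T1}, it converges weakly to a finite measure without atoms.

Up to $o(1)$, the mean interference term is the Fourier transform $\mathcal I_N(\xi)$ of a complex measure whose variation is dominated by $\varrho_N$. As in Wiener's lemma,
\[
\frac1\Xi\int_0^\Xi|\mathcal I_N(\xi)|^2d\xi\le\iint\min\Big(1,\frac2{\Xi|x-y|}\Big)\varrho_N(dx)\varrho_N(dy).
\]
This tends to zero as $N\to\infty$ and then $\Xi\to\infty$. Removing the truncations, we obtain the limit of each population. Both the populations and their limits sum to one, so the convergence also holds in $\ell^1$.

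For the GOE the average over $\xi$ can sometimes be dropped. The parameter $\xi$ amounts to multiplying $A$ and $B$ by $1+\xi\delta^{\beta+2}$, which changes their law by $O(\xi\delta^{\beta+2}N)$ in total variation. This tends to zero if $\beta=1$ and $\delta=o(N^{-1/3})$. We arrive at the following result.

\begin{theorem}\label{T3}
Let $\beta\in\{1,2,4\}$ and $N_0/N\to\alpha\in(0,1)\setminus\{1/2\}$. Assume \eqref{regime}, and let $\psi_\xi$ solve \eqref{schr} at the speed \eqref{speed}. Then
\[
\lim_{\Xi\to\infty}\ \limsup_{N\to\infty}\ \frac1\Xi\int_0^\Xi\sum_k\Big|\E\|P_k(T)\psi_\xi(T)\|^2-e^{-2D_\beta\theta}I_k(2D_\beta\theta)\Big|\,d\xi=0 .
\]
Here $I_k$ is the modified Bessel function, and $D_\beta=\int p\,d\nu$ takes the values
\[
D_1=\frac\pi4\,\Gamma(3/4),\qquad D_2=\pi,\qquad D_4=\frac{512}{45}\,\pi^{3/2}.
\]
If $\beta=1$ and $\delta=o(N^{-1/3})$, the sum over $k$ tends to zero at $\kappa=\delta^2$, without any average over the speed.
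\end{theorem}

The limit is the law of a random walk that jumps to each neighbouring level at the rate $D_\beta\kappa^{1+\beta/2}$ per unit of physical time. This is Wilkinson's law \cite{W}. For a full period, $\theta$ is the limit of $2\pi L\kappa^{\beta/2}$. The mean probability of returning to the initial level therefore passes from one to zero on the scale $\kappa\asymp N^{-1/\beta}$.

\section{Conclusions}

Although the level motion is deterministic and integrable, its polynomially narrow avoided crossings are asymptotically independent, for bulk levels away from the band centre. The same Poisson process governs the analytic structure of a level, its high harmonics, and its response to slow driving. The harmonic $n$ sees crossings of width $L/n$, and a sweep at speed $\kappa$ sees crossings of width $\sqrt\kappa$. In both problems the threshold is reached when this width equals $L^{-1/\beta}$, the smallest one met in a period.

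Several questions are not settled here. Our estimates lose factors $N^{o(1)}$, so they do not cover harmonics $n\le N^{1/2+o(1)}$ or speeds that decrease more slowly than a power of $N$. We expect Theorem~\ref{T3} to hold at every speed in its range, but have shown this only in the GOE case stated there. After more than one period the same crossings recur, and the argument for incoherence does not apply. Finally, the proofs use the invariance of the Gaussian ensembles, and do not extend as they stand to the periodic band matrices of \cite{G}.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

We evaluate the two-level integrals used above. Let $|S^k|$ denote the area of the unit sphere of dimension $k$. By Lemma~\ref{Lgap} and rotation invariance, the mean of $F_j[f]$ may be computed, up to $o(\delta^\beta)$, with $\zeta_j=1$ and with $Z_j$ given the constant density $2^{(\beta+1)/2}s_\beta/|S^\beta|$ on $\mathbb R^{\beta+1}$. Write $Z_j=\delta(z_\perp+\sigma Y_j)$ with $z_\perp\perp Y_j$. The volume element is $\delta^{\beta+1}v\,|S^{\beta-1}|w^{\beta-1}dw\,d\sigma$. The speed $v$ has density $(2\pi)^{-(\beta+1)/2}|S^\beta|v^\beta e^{-v^2/2}$. Since $s_\beta\pi^{-(\beta+1)/2}|S^{\beta-1}|=b_\beta$,
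\begin{equation}\label{flux}
\delta^{-\beta}\,\E F_j[f](t)=\iint\chi_1(\sigma)f(j,\delta^\beta t,w,v,t/\delta-\sigma)\,d\sigma\,d\nu+o(1).
\end{equation}
Integration over $t$ averages the last argument and gives the limit in \eqref{mean}. Elementary Gaussian integrals give
\begin{equation}\label{const}
\nu(w\le xv)=2^\beta(\beta-1)!\,b_\beta x^\beta,\qquad
\int p\,d\nu=2^\beta\pi^{-(\beta+1)/2}\,\Gamma(1+3\beta/4)\,s_\beta .
\end{equation}

For the double integral in $\Theta$, put $t=t_a+\delta x$ and $\gamma=w/v$. In the plane of $Z_j(t_a)$ and $Y_j(t_a)$, the line \eqref{line} is $z=\delta v(\gamma,x)$. We need $\vartheta=-\delta^{-4}\langle U,V\rangle$, where
\[
U=\delta\int\cos(\omega+x)\,u(|z|)\hat z\,dx,\qquad V=\delta\int\cos(\omega+x)\,q'(|z|)\hat z\,dx .
\]
The fields $q_1(|z|/\eta)\hat z$ and $q_0'(|z|/\eta)\hat z$ are smooth on the scale $\eta$, and homogeneous for $|z|\ge\eta$. Since $\delta v/\eta\prec N^{-\epsilon}$, repeated integration by parts shows that they contribute $O(N^{-D})$. The remaining fields are $|z|z/(\sqrt2(\beta+2))$ and $\hat z/\sqrt2$. Their transforms, in the sense of distributions, follow by differentiating
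\[
\int\frac{\cos kx}{\sqrt{\gamma^2+x^2}}\,dx=2K_0(k\gamma),\qquad
\int\sqrt{\gamma^2+x^2}\,\cos kx\,dx=-\frac{2\gamma}kK_1(k\gamma)
\]
in $k$. With all Bessel functions evaluated at $\gamma$, and up to $O(N^{-D})$,
\[
V=\sqrt2\,\delta\gamma\,(K_0\cos\omega,\,-K_1\sin\omega),\qquad
U=-\frac{\sqrt2\,\delta^3v^2\gamma^2}{\beta+2}\,(K_1\cos\omega,\,-K_2\sin\omega).
\]
Hence we may take
\begin{equation}\label{vartheta}
\vartheta(w,v,\omega)=\frac{2v^2\gamma^3}{\beta+2}\,K_1\big(K_0\cos^2\omega+K_2\sin^2\omega\big).
\end{equation}
Since $K_0+K_2=-2K_1'$, its average over $\omega$ is $-v^2\gamma^3(K_1^2)'/(\beta+2)$. At fixed $v$, the measure $\nu$ is proportional to $\gamma^{\beta-1}d\gamma$. An integration by parts gives
\begin{equation}\label{varmean}
\int\vartheta\,d\nu\,\frac{d\omega}{2\pi}=\int w^2K_1(w/v)^2\,d\nu .
\end{equation}

\end{document}
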